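\documentclass[letterpaper, 10pt, conference]{IEEEtran}

\usepackage{amssymb,amsmath}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}[1]{\par\smallskip\noindent\textit{#1:}\ }{\hfill$\square$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{\mathcal{N}}
\allowdisplaybreaks

\title{\LARGE \bf An Order-Optimal Spot-Checking Strategy for the Gaussian\\ Multi-agent Bandit Problem with Untrusted Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multi-agent multi-armed bandit problem in which an agent pays a cost $c\in(0,1]$ to observe the current choice and reward of a neighbor, and must keep its regret subpolynomial however the other agents behave. Rewards are Gaussian with unit variance, means in $(0,1)$ and a unique best option. Neighbors cannot tell when they are observed. For every graph on $K$ agents, we prove that the optimal asymptotic group regret when all agents follow the protocol, observation costs included, is $\Theta(\gamma+cK)L\log T$ with absolute constants. Here $\gamma$ is the fractional domination number of the graph and $L\log T$ is the Lai--Robbins regret of one agent. As $c\to0$ the factor tends to exactly $\gamma$, uniformly in the gaps. Ruling out an option with gap $\Delta$ takes order $\Delta^{-2}\log T$ samples, yet our agents need only order $\Delta^{-1}\log T$ observations of a neighbor who takes those samples. The neighbor writes a certificate with its choices, and the observer checks it at random places. We prove that secrecy is necessary. If neighbors can tell when they are observed and all gaps are at most $c$, no such protocol improves on isolated learning to first order.
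\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that face the same uncertain environment can save effort by learning from one another. They can do so by listening or by watching. A message can summarize a great deal of experience, but it is only as reliable as its sender. A direct observation cannot be falsified, but it reveals a single noisy outcome and it has a cost. An agent that does not trust its neighbors therefore seems bound to pay for every sample that it uses.

Consider a farmer whose neighbor is trying a new seed variety on many plots. She would like to avoid repeating the trial, but she will not stake her future harvests on his word. If the two varieties have similar yields, she would have to visit so many plots to estimate the difference that running her own trial would be cheaper. She has another possibility. The neighbor can post his subtotals, and she can check a few of them by unannounced visits. One visit says almost nothing about the mean yield, but it can expose a false entry with certainty.

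The multi-armed bandit (MAB) problem is the standard model for such trials. With unit-variance Gaussian rewards, an option whose mean is $\Delta_i$ below the best must be sampled about $2\Delta_i^{-2}\log T$ times in $T$ steps. The optimal regret of a single agent is thus asymptotic to $L\log T$, where $L=\sum_i2/\Delta_i$ \cite{lai,book}.

In the multi-agent (MAMAB) problem, several agents on a graph face the same options. When the rewards of neighbors are seen for free, the required exploration is governed by dominating sets and their linear programming relaxation \cite{bucca,kolla}. When agents trust one another, very little communication is needed \cite{wang,chawla}, and one who relies on a competent neighbor can have bounded regret \cite{jung}. Protocols that tolerate malicious agents obtain their gains by assuming that enough of the others are honest \cite{vial,zhu,demabar}. For example, the improvement in \cite{zhu} requires $3f+1$ neighbors of which at most $f$ are faulty. In \cite{shi}, a limited number of verified rewards serve as clean samples under corruption.

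Madhushani and Leonard \cite{ml} introduced the model in which each observation of a neighbor's choice and reward costs $c$, and asked when and whom to observe. Their agents add observed rewards to their own samples in a UCB rule \cite{auer}, and observe only when exploring. A valuable feature of this design is that the guarantee of an agent does not depend on how its neighbors behave. However, their bound on sampling regret shows no gain over isolation, and their bound on observation regret scales as $\sum_i\Delta_i^{-2}\log T$. For small gaps this exceeds the entire regret of an isolated agent. The broadcast protocol of \cite{comex} provably reduces sampling regret, but its bound on the number of messages also scales as $\Delta_i^{-2}\log T$.

We determine what costly observation is worth to agents who do not rely on one another. We assume unit-variance Gaussian rewards with means in $(0,1)$ and a unique best option, a common clock, and observations that go unnoticed. We call a policy \emph{safe} if its regret is subpolynomial whatever all the other agents do. For $0<c\le1$ our results are as follows.
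\begin{itemize}
\item When all agents follow the protocol, the best asymptotic group regret of safe policies is $\Theta(\gamma+cK)L\log T$. The constants do not depend on the graph, the cost, the number of options or the gaps. The lower bound holds even if free messages are allowed.
\item Our protocol has a finite-time bound for each honest agent against any set of malicious agents. Asymptotically it makes $O(\sum_i\Delta_i^{-1}\log T)$ observations per agent, whatever the degree.
\item Policies that remain safe when observations are noticed gain nothing to first order if all gaps are at most $c$. This class includes the sample-pooling rule of \cite{ml}. Our protocol can beat every member of the class by a factor of order $K$.
\end{itemize}
Thus observation is worth its price when that price is small compared with the \emph{noise}. It need not be small compared with the \emph{gaps}.

Our main tool comes from proofs of proximity \cite{ekr,bghsv,rvw}. It is known there that a prover can reduce the cost of checking an average to accuracy $\Delta$ from $\Delta^{-2}$ to about $\Delta^{-1}$ queries, for instance through recursive partial sums. See \cite{rvw,agr,cmp} and, for learning problems, \cite{grsy}. Verification of smooth bandit strategies is studied in \cite{crs}. Signaling through choices is also known \cite{sic}. In our setting every bit of a proof adds regret, and any loss in the error exponent multiplies the leading constant. We therefore construct a noninteractive certificate that is much shorter than the data, is checked with no logarithmic overhead, and satisfies the same Chernoff bound as the full data.

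Section~\ref{sec:problem} defines the problem and the protocol. Section~\ref{sec:test} analyzes the certificate. Sections~\ref{sec:samp} and~\ref{sec:obs} bound sampling and observation regret, Section~\ref{sec:lower} proves lower bounds, and Section~\ref{sec:total} combines them. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. Two proofs are completed in the Appendix.

\section{Multi-agent Multi-armed Bandit Problem}\label{sec:problem}
There are $N\ge2$ options and $K\ge2$ agents. The variables $X_{k,i}^t$, indexed by agent, option and time, are independent Gaussians with mean $\mu_i$ and variance one. The unknown vector $\mu$ lies in $(0,1)^N$ and has a unique largest entry $\mu_{i^*}$. We write
\[
\Delta_i=\mu_{i^*}-\mu_i,\quad \Delta_{\min}=\min_{i\ne i^*}\Delta_i,\quad L=\sum_{i\ne i^*}\frac2{\Delta_i}.
\]
The agents are the nodes of a known undirected graph $\mathcal G$. Let $\Nb_k$ be the set of neighbors of $k$ and $\Nb_k^+=\Nb_k\cup\{k\}$. The fractional domination number of $\mathcal G$ is
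\begin{equation}\label{eq:gamma}
\gamma=\min_{x\in[0,1]^K}\Big\{\sum_kx_k:\sum_{j\in\Nb_k^+}x_j\ge1\ \ \forall k\Big\}.
\end{equation}

At step $t$ each agent $k$ selects an option $\varphi_k^t$ and a set of neighbors to observe. It then receives the reward $X_k^t=X^t_{k,\varphi_k^t}$. For each observed neighbor $j$ it pays $c$ and learns $(\varphi_j^t,X_j^t)$. There is no other communication. Agents share the clock, have independent private randomness, and do not know the horizon.

Let $n_i^k(T)$ be the number of times that $k$ chooses $i$ up to time $T$. Let $o_i^k(T)$ be the number of its observations in which the observed neighbor chose $i$. As in \cite{ml}, the sampling, observation and total regrets are
\begin{gather*}
R_s^k(T)=\sum_i\Delta_in_i^k(T),\qquad R_o^k(T)=c\sum_io_i^k(T),\\
R^k(T)=R_s^k(T)+R_o^k(T).
\end{gather*}

An unknown set $H$ of \emph{honest} agents follows the protocol. The rest are controlled by an adversary that knows $\mu$ and the protocol and sees all past choices and rewards. It cannot alter rewards. It sees neither the private randomness of honest agents nor whom they observe.

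\begin{definition}\label{def:safe}
A policy of agent $k$ is \emph{safe} if $\E R^k(T)=o(T^\alpha)$ for every $\alpha>0$, every $\mu$ and every adversary that controls all the other agents. It is \emph{openly safe} if this remains true when the adversary is told, after each step, whom $k$ observed.
\end{definition}

An adversary can imitate honest agents, so safety covers every $H$ that contains $k$.

Fix $\eps\in(0,1/10]$. For integers $r\ge0$ put
\begin{gather*}
B=\lceil900/\eps^2\rceil,\qquad D_r=\lceil B2^{3r/4}\rceil,\\
b_r=\lceil\log_2(2D_r+1)\rceil .
\end{gather*}
Let $[z]_D=\max\{-D,\min\{z,D\}\}$, and let $\mathrm{tr}(z)$ be $z$ rounded toward zero.

The basic unit of the protocol is a \emph{test}. A test has an option $i$, a level $\theta$, a margin $\lambda\in(0,1]$ and a strength $s\ge1$. In it a sampler $j$ tries to convince observers that $\mu_i<\theta$.

\begin{definition}[Sampling rule of a test]\label{def:sample}
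If $B\lambda^2>1$, the test is \emph{direct}: the sampler chooses $i$ for $n=\lceil2s/\lambda^2\rceil$ steps.

Otherwise let $h$ be the largest integer with $\ell=B2^h\le\lambda^{-2}$, and let $n$ be the least multiple of $\ell$ with $n\lambda^2\ge2s$. The sampler chooses $i$ for $n$ steps. These steps are divided into blocks of length $\ell$. Each block is divided into $2^h$ groups of $B$ steps, which form the leaves of a complete binary tree. A leaf $v$ has the label
\begin{equation}\label{eq:leaf}
Z_v=\Big[\mathrm{tr}\Big(\sum_{t\in v}(\theta-X_{j,i}^t)\Big)\Big]_{D_0}.
\end{equation}
A node $v$ of height $r\ge1$ with children $v',v''$ has the label
\begin{equation}\label{eq:node}
Z_v=[Z_{v'}+Z_{v''}]_{D_r}.
\end{equation}
The sampler then writes all labels in a fixed order, using $b_r$ bits for a label of height $r$. It writes a one by choosing $i$ and a zero by choosing another option.
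\end{definition}

We fix a decoding that maps every string of $b_r$ bits to an integer in $[-D_r,D_r]$. Any behavior of the sampler then defines \emph{claimed labels} $\widetilde Z_v$. A node is \emph{inconsistent} if its equation (\ref{eq:leaf}) or (\ref{eq:node}) fails for the claimed labels. A leaf is also inconsistent if the sampler did not choose $i$ at all of its $B$ steps.

\begin{definition}[Observation rule of a test]\label{def:observe}
In a direct test the observer watches all $n$ steps. The test passes if every choice is $i$ and $\sum_t(\theta-X_j^t)\ge n\lambda$.

Otherwise, before the test begins, the observer privately and independently \emph{marks} each node of height $r$ with probability $1-e^{-2\lambda D_r}$. It observes only the steps that carry
\begin{itemize}
\item the labels of the roots,
\item the labels of marked nodes and of their children,
\item the $B$ samples of each marked leaf.
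\end{itemize}
The test passes if no marked node is inconsistent and the claimed root labels sum to at least $n\lambda$.

The observer keeps its own choice fixed during the test. A sampler evaluates its own test at no cost.
\end{definition}

We now assemble tests into a protocol for $0<c\le1$. Its input is a weight vector $x\in[0,1]^K$, where $x_j$ is the share of exploration assigned to agent $j$. Let $M=\lceil K/c\rceil$, and let $W$ be the least integer with $(1+\eps)^{-W}\le\eps$. For every integer $m$ put
\begin{gather*}
s_m=\frac{\log(12M)}{\eps}(1+\eps)^m,\qquad \psi_m=M\!\!\sum_{p=m-W+1}^m\!\!s_p,\\
\tau_m=\lceil e^{s_m}\rceil,\qquad w_m=e^{-s_m/3}.
\end{gather*}
We drop the index $m$ within an epoch. ``Running UCB'' means using a fresh copy of the single-agent rule of \cite[Thm.~7.1]{book} until the epoch ends, with no observations. Over $n$ steps its expected regret is at most $8L\log n+3\sum_i\Delta_i$.

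\begin{definition}[Protocol]\label{def:protocol}
Epoch $m=1,2,\dots$ has four stages of deterministic length.

\emph{1) Pilot ($2\tau$ steps).} Each agent privately runs successive elimination \cite{even} on fresh samples. In each sweep it chooses every surviving option once. After sweep $q$ it removes each option whose empirical gap to the best survivor is at least $(2/\eps)\sqrt{6s/q}$, and records that gap as $g_i$.

If a single option $a$ remains within $\tau$ steps, the agent chooses $a$ for the rest of the stage and lets $\nu$ be the mean of the last $\tau$ rewards. It obtains $\theta$ and $\lambda_i$, $i\ne a$, by rounding $\nu-3w$ and $(1-3\eps)g_i$ down to multiples of $w$. It sets $\lambda_a=w$. The agent is \emph{ready} if $|\theta|\le1$ and every $i\ne a$ has $\eps g_i\ge5w$ and $\lambda_i\le1$. If elimination does not finish in $\tau$ steps, or these conditions fail, the agent is not ready and runs UCB. We add an agent index to these quantities when needed.

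\emph{2) Announcement ($(N+1)\lceil s\rceil$ steps).} Each ready agent writes $\theta,\lambda_1,\dots,\lambda_N$, with $\lceil s\rceil$ bits for each, by choosing options 1 and 2. Meanwhile it observes all its neighbors. Every possible word is decoded as a multiple of $w$, in $[-1,1]$ for a level and in $(0,1]$ for a margin.

\emph{3) Testing.} For each option $i$ there are $(K+1)M$ slots of $\tau$ steps. Each agent $j$ owns $M$ of the first $KM$ slots, and the first $\lceil x_jM\rceil$ of these are its \emph{scheduled} slots. If $j$ is ready and $a_j\ne i$, it performs the test $(i,\theta_j,\lambda_{j,i},s)$ in each scheduled slot, writing zeros with $a_j$.

A ready agent $k$ with $a_k\ne i$ \emph{attends} its own scheduled tests. It also attends, by Definition~\ref{def:observe}, the scheduled slots of each neighbor $j$ whose announcement satisfies
\begin{equation}\label{eq:accept}
\theta_j\le\nu_k-w,\qquad\lambda_{j,i}\ge g_{k,i}/3 .
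\end{equation}
It stops attending a sampler's tests of $i$ once one of them fails. It stops attending all tests of $i$ once $M$ have passed, and we then say that $k$ has \emph{cleared} $i$ in this epoch. If $i$ is not cleared after $KM$ slots, $k$ performs and attends further tests of its own in the last $M$ slots, until $i$ is cleared or one fails. A ready agent chooses $a_k$ whenever it is not performing a test.

\emph{4) Exploitation ($\lceil e^{(1-3\eps)\psi_m}\rceil$ steps).} A ready agent $k$ \emph{commits} to $a_k$ for the whole stage if $m\ge W$ and it has cleared every $i\ne a_k$ in each of the epochs $m-W+1,\dots,m$. Otherwise it runs UCB.
\end{definition}

Since $s\ge24$, a word of $\lceil s\rceil$ bits can encode the at most $2/w+1$ possible values. A ready agent has $\lambda_i\ge w$. By Theorem~\ref{thm:test} below, a test therefore lasts at most $1.1(2s+1)e^{2s/3}\le\tau$ steps and fits in its slot. In one epoch an agent performs at most $2M$ tests of an option and attends at most $M+K+1\le3M$.

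\section{Performance Analysis}\label{sec:analysis}
Throughout, $C$ denotes a positive absolute constant. The letter $A$ denotes a positive quantity that depends only on $K,N,1/c,1/\eps$ and is bounded by a polynomial in them. Both may change from line to line.

\subsection{Analysis of a Single Test}\label{sec:test}
\begin{theorem}\label{thm:test}
Conditionally on everything that precedes it, a test $(i,\theta,\lambda,s)$ has the following properties.
\begin{enumerate}
\item[(a)] It lasts at most $(1+\eps)(2s+1)/\lambda^2$ steps.
\item[(b)] An observer makes at most $Cs/(\eps^2\lambda)$ observations in expectation.
\item[(c)] If $\theta\le\mu_i$, it passes with probability at most $e^{-s}$, whatever the sampler does.
\item[(d)] If $\theta-\mu_i\ge(1+\eps)\lambda$ and the sampler follows Definition~\ref{def:sample}, it fails with probability at most $2e^{-\eps^2s/C}$.
\end{enumerate}
\end{theorem}

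We prove (c) here, since it explains the design. The other parts are proved in the Appendix.

\begin{pf}{Proof of (c)}
For a direct test this is the Gaussian tail bound. Otherwise define the true labels by (\ref{eq:leaf}) and (\ref{eq:node}) from the variables $X_{j,i}^t$, whether or not the sampler chose $i$. Let $Z$ and $\widetilde Z$ be the sums of the true and of the claimed root labels.

First suppose that $\theta=\mu_i$. Rounding toward zero and clipping are odd maps that do not increase absolute values. Hence each true label is symmetric, and for every real $u$,
\begin{align*}
\E e^{uZ_v}=\E\cosh(uZ_v)&\le\E\cosh\big(u(Z_{v'}+Z_{v''})\big)\\
&=\E e^{uZ_{v'}}\,\E e^{uZ_{v''}}.
\end{align*}
In the same way $\E e^{uZ_v}\le e^{u^2B/2}$ at a leaf. By induction, a node of height $r$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{uZ_v}\le\exp(u^2B2^r/2).
\end{equation}
The labels are nonincreasing in the rewards. Therefore $\E e^{\lambda Z}\le e^{n\lambda^2/2}$ whenever $\theta\le\mu_i$.

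Next let $e_v=|\widetilde Z_v-Z_v|$, and let $r(v)$ be the height of $v$. At any node $e_v\le2D_{r(v)}$. At a consistent leaf $e_v=0$. At a consistent internal node $e_v\le e_{v'}+e_{v''}$, because clipping is 1-Lipschitz. With $J$ the set of inconsistent nodes, induction gives
\[
\widetilde Z-Z\le\sum_{v\in J}2D_{r(v)}.
\]

The observer's choices during the test do not depend on its marks, and its observations are unnoticed. So the marks are independent of $(J,Z,\widetilde Z)$. Given these variables, the probability that no node of $J$ is marked is
\[
\exp\Big(-\lambda\sum_{v\in J}2D_{r(v)}\Big)\le e^{-\lambda(\widetilde Z-Z)}.
\]
Passing also requires $\widetilde Z\ge n\lambda$. Thus
\[
\Prb(\text{pass})\le e^{-n\lambda^2}\,\E e^{\lambda Z}\le e^{-n\lambda^2/2}\le e^{-s}.
\]
\end{pf}

\begin{remark}
Whatever a false label adds to the exponent in the Chernoff bound is cancelled by the risk of being caught. Clipping limits what one false label can add. This allows a marking probability of order $\lambda D_r$, and it keeps the labels short.
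\end{remark}

\subsection{Sampling Regret Analysis}\label{sec:samp}
We first record two facts about the schedule. Since $e^{s/6}\ge12M$ and $e^{s/6}\ge s/6$, every epoch has
\begin{equation}\label{eq:nu}
\exp(-\tau w^2/2)\le\exp(-e^{s/3}/2)\le e^{-Ms}.
\end{equation}
If step $T$ lies in epoch $m\ge2$, the previous exploitation stage is complete. Hence
\[
\log T\ge(1-3\eps)\psi_{m-1}\ge(1-3\eps)(1-\eps)Ms_m/\eps .
\]
Also $\sum_{p=1}^ms_p\le(1+\eps)s_m/\eps$. So for every $T$, if $m$ is the epoch that contains $T$,
\begin{equation}\label{eq:time}
M\sum_{p=1}^ms_p\le(1+C\eps)\log T+A .
\end{equation}

We call a pilot \emph{good} if every empirical mean computed after a sweep $q$ is within $\sqrt{6s/q}$ of the true mean, and $|\nu-\mu_a|\le w$ in case $\nu$ is computed.

\begin{lemma}\label{lem:pilot}
A pilot is good with probability at least $1-Ae^{-2s}$. For a good pilot the following hold.
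\begin{enumerate}
\item[(a)] Its sampling regret, excluding any run of UCB, is at most $CLs/\eps^2$.
\item[(b)] If the agent is ready, then $a=i^*$, $\theta\le\mu_{i^*}-2w$, and for all $i\ne i^*$,
\begin{gather*}
(1-\eps)g_i\le\Delta_i\le(1+\eps)g_i,\\
(1-5\eps)\Delta_i\le\lambda_i\le(\theta-\mu_i)/(1+\eps).
\end{gather*}
\item[(c)] There is $s_*=A\log(2/\Delta_{\min})$ such that the agent is ready whenever $s\ge s_*$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The next lemma shows that no behavior of the neighbors makes a wrong commitment likely.

\begin{lemma}\label{lem:wrong}
Against any adversary, an honest agent commits to a suboptimal option in epoch $m$ with probability at most $e^{-(1-2\eps)\psi_m}$.
\end{lemma}

\begin{pf}{Proof}
Such a commitment requires $m\ge W$ and that the agent $k$ clear $i^*$ in each of the last $W$ epochs. Consider one of these epochs and condition on its past. If $\nu_k$ is computed, it averages $\tau$ fresh rewards with mean at most $\mu_{i^*}$. By (\ref{eq:nu}), the event $\nu_k-w>\mu_{i^*}$ has probability at most $e^{-Ms}$.

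Outside this event, every test that $k$ attends has level at most $\mu_{i^*}$. This follows from (\ref{eq:accept}) and from $\theta_k\le\nu_k-3w$. By Theorem~\ref{thm:test}(c), each attended test of $i^*$ passes with conditional probability at most $e^{-s}$. At most $3M$ are attended. A union bound over the positions of $M$ passes shows that $i^*$ is cleared with probability at most
\[
(2^{3M}+1)e^{-Ms}\le e^{3M-Ms}\le e^{-(1-2\eps)Ms},
\]
where we used $\eps s\ge\log12$. Multiplying over the $W$ epochs gives the claim.
\end{pf}

For an honest agent $k$ define
\begin{equation}\label{eq:y}
y_k=\max\Big\{x_k,\ 1-\sum_{j\in\Nb_k\cap H}x_j\Big\}\le1 .
\end{equation}
This is its assigned share, increased if necessary to cover what its honest neighbors do not supply.

\begin{lemma}\label{lem:samp}
For every $H$, every adversary, $k\in H$ and $T\ge1$,
\begin{align*}
\E R_s^k(T)\le{}&\big((1+C\eps)y_k+Cc\eps^{-2}\big)L\log T\\
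&+AL\log(2/\Delta_{\min}).
\end{align*}
\end{lemma}

\begin{pf}{Proof}
Call epoch $m$ \emph{late} if $s_m\ge s_*$. Let $E_m$ be the event that in epoch $m$ all honest pilots are good and every test with an honest sampler that $k$ attends passes. By Lemma~\ref{lem:pilot} and Theorem~\ref{thm:test}(d), a late epoch has
\begin{equation}\label{eq:Em}
\Prb(E_m^c)\le Ae^{-2s_m}+6MNe^{-\eps^2s_m/C}\le Ae^{-s_m/A}.
\end{equation}

Suppose that $m$ is late and $E_m$ holds. Every honest neighbor $j$ then satisfies (\ref{eq:accept}) for all $i\ne i^*$, because
\[
\theta_j\le\mu_{i^*}-2w\le\nu_k-w,\qquad\lambda_{j,i}\ge\Delta_i/2\ge g_{k,i}/3 .
\]
Hence $k$ clears every $i\ne i^*$. The number of tests of $i$ that it performs is at most
\begin{equation}\label{eq:count}
\lceil x_kM\rceil+\Big(M-\!\!\sum_{j\in\Nb_k^+\cap H}\!\!\lceil x_jM\rceil\Big)_{\!+}\le y_kM+1 .
\end{equation}
We split the regret into three parts.

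\emph{Stages 1 to 3, excluding UCB.} These stages last at most $A\tau$ steps, and each step costs at most one. So the event that the pilot of $k$ is not good contributes at most $Ae^{-s}$.

Suppose that the pilot is good. It costs at most $CLs/\eps^2$. If $k$ is ready, the announcement costs at most $(N+1)\lceil s\rceil\le CLs$, since $L\ge2(N-1)$. In the testing stage $k$ chooses $i^*$ except during its own tests. By Theorem~\ref{thm:test}(a) and Lemma~\ref{lem:pilot}(b), one test of $i$ costs at most
\[
\Delta_i\frac{(1+\eps)(2s+1)}{(1-5\eps)^2\Delta_i^2}\le(1+C\eps)\frac{2s}{\Delta_i}.
\]
There are at most $2M$ such tests, so any epoch contributes at most $ALs_m$ in expectation. By (\ref{eq:Em}), (\ref{eq:count}) and $cM\ge1$, a late epoch contributes at most
\[
\big((1+C\eps)y_k+Cc\eps^{-2}\big)MLs_m+ALs_me^{-s_m/A}.
\]
The $s_m$ grow geometrically. Therefore the epochs that are not late contribute at most $ALs_*$ in total, and $\sum_ms_me^{-s_m/A}\le A$. Summing up to the epoch that contains $T$ and using (\ref{eq:time}) gives the claimed bound for this part.

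\emph{Runs of UCB.} The logarithm of the length of epoch $m$ is at most $As_m$. So a run in that epoch costs at most $ALs_m$ in conditional expectation. No run occurs if $m\ge W$ and each epoch $p\in\{m-W+1,\dots,m\}$ is late and satisfies $E_p$. These epochs have $s_p\ge\eps s_m$.

The epochs with $m<W$ or $\eps s_m<s_*$ thus contribute at most $AL\log(2/\Delta_{\min})$. In any other epoch a run has probability at most $Ae^{-s_m/A}$ by (\ref{eq:Em}). These epochs contribute at most $AL$ in total.

\emph{Commitments.} By Lemma~\ref{lem:wrong}, these contribute at most
\[
\sum_{m\ge1}\lceil e^{(1-3\eps)\psi_m}\rceil e^{-(1-2\eps)\psi_m}\le2\sum_{m\ge1}e^{-\eps s_m}\le A .
\]
\end{pf}

\subsection{Observation Regret Analysis}\label{sec:obs}
\begin{lemma}\label{lem:obs}
For every $H$, every adversary, $k\in H$ and $T\ge1$,
\[
\E R_o^k(T)\le Cc\eps^{-2}L\log T+AL .
\]
\end{lemma}

\begin{pf}{Proof}
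Agent $k$ observes only in stages 2 and 3, and only when ready. The event that its pilot is not good contributes at most $Ae^{-2s}\cdot A\tau\le Ae^{-s}$ expected observations in an epoch.

Suppose that the pilot is good and $k$ is ready. The announcement takes at most $K(N+1)\lceil s\rceil\le CMLs$ observations. By (\ref{eq:accept}) and Lemma~\ref{lem:pilot}(b), any neighbor's test that $k$ attends concerns an option $i\ne i^*$ and has margin at least $g_{k,i}/3\ge\Delta_i/4$. This is true even if the sampler is malicious. By Theorem~\ref{thm:test}(b), the testing stage takes at most
\[
3M\sum_{i\ne i^*}\frac{Cs}{\eps^2\Delta_i}\le\frac{CMLs}{\eps^2}
\]
expected observations. Sum over epochs using (\ref{eq:time}) and multiply by $c$.
\end{pf}

\subsection{Lower Bounds}\label{sec:lower}
We normalize the number of samples by
\[
z_i^j(T)=\frac{\Delta_i^2\,\E n_i^j(T)}{2\log T},
\]
so that the Lai--Robbins requirement corresponds to the value one.

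\begin{theorem}\label{thm:lower}
Let agent $k$ use a safe policy. For every $\mu$, every behavior of the other agents and every $i\ne i^*$,
\begin{gather}
\liminf_{T\to\infty}\sum_{j\in\Nb_k^+}z_i^j(T)\ge1,\label{eq:lb1}\\
\liminf_{T\to\infty}\Big(z_i^k(T)+\frac{\Delta_i\,\E o_i^k(T)}{\log T}\Big)\ge1.\label{eq:lb2}
\end{gather}
If the policy is openly safe, then also
\begin{equation}\label{eq:lb3}
\liminf_{T\to\infty}\Big(z_i^k(T)+\frac{\Delta_i^2\,\E o_i^k(T)}{2\log T}\Big)\ge1.
\end{equation}
All three bounds hold even if agents may exchange arbitrary messages at no cost.
\end{theorem}

\begin{pf}{Proof}
The joint behavior of the other agents is a randomized rule $\pi$ that maps past choices, rewards and messages to new choices and messages. Let $\mu'$ equal $\mu$ except that $\mu_i'\in(\mu_{i^*},1)$. Put $\delta=\mu_i'-\mu_i<1$. Let $f$ and $f'$ be the reward densities of option $i$ under $\mu$ and $\mu'$.

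We compare two experiments. In the first, the means are $\mu$ and the other agents follow $\pi$. In the second, the means are $\mu'$ and an adversary runs $\pi$ on altered inputs. Whenever an agent $j\ne k$ chooses $i$ and receives $X$, the adversary feeds a substitute $Y$ to $\pi$. If $k$ observes that step, it still sees $X$. In the first experiment we set $Y=X$.

The \emph{record} consists of the private randomness of $k$ and of $\pi$, everything that $k$ does and sees, and all inputs and outputs of $\pi$. Let $\Prb$ and $\Prb'$ be its laws up to time $T$ in the two experiments. Let $F=\{n_i^k(T)>T/2\}$. Safety gives $\Prb(F)+\Prb'(F^c)=o(T^{\alpha-1})$ for every $\alpha>0$. The Bretagnolle--Huber inequality \cite[Thm.~14.2]{book} states that this sum is at least $\frac12\exp(-\mathrm{KL}(\Prb\|\Prb'))$. Hence
\begin{equation}\label{eq:kl}
\mathrm{KL}(\Prb\|\Prb')\ge(1-o(1))\log T .
\end{equation}

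We compute the divergence by the chain rule. Choices, observation decisions and messages are the same functions of the earlier record in both experiments, so only samples of option $i$ contribute. Each sample taken by $k$ contributes $\delta^2/2$. A sample of another agent contributes nothing if $k$ does not observe it and its substitute has density $f$. We use three substitutions.

For (\ref{eq:lb1}), take $Y=X$ for neighbors of $k$ and $Y=X-\delta$ for the remaining agents. The divergence is $\frac{\delta^2}2\sum_{j\in\Nb_k^+}\E n_i^j(T)$.

For (\ref{eq:lb3}), the adversary learns whether the step was observed. It takes $Y=X$ if so and $Y=X-\delta$ if not. The divergence is $\frac{\delta^2}2\big(\E n_i^k(T)+\E o_i^k(T)\big)$.

For (\ref{eq:lb2}), the adversary uses a maximal coupling on every sample of $i$ taken by an agent $j\neq k$. It keeps $Y=X$ with probability $\min\{1,f(X)/f'(X)\}$. Otherwise it draws $Y$ from the density proportional to $(f-f')_+$. Then $Y$ has density $f$, so unobserved samples contribute nothing.

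For an observed sample the record contains the pair $(X,Y)$. In the first experiment this pair lies on the diagonal with density $f$. In the second, its law restricted to the diagonal has density $\min\{f,f'\}$. With $\xi$ a standard Gaussian, the contribution is
\[
\int f\log\frac f{\min\{f,f'\}}=\E\Big(\frac{\delta^2}2+\delta\xi\Big)_{\!+}\le\frac{\delta^2}2+\frac\delta{\sqrt{2\pi}}\le\delta .
\]
The divergence is thus at most $\frac{\delta^2}2\E n_i^k(T)+\delta\,\E o_i^k(T)$.

In each case the divergence is at most $(\delta/\Delta_i)^2\log T$ times the expression in the statement. Apply (\ref{eq:kl}) and let $\delta\downarrow\Delta_i$.
\end{pf}

\begin{remark}
If $k$ makes no observations, (\ref{eq:lb2}) forces it to do the full Lai--Robbins exploration itself. So messages alone give a safe agent no first-order gain.
\end{remark}

\subsection{Total Expected Cumulative Regret}\label{sec:total}
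Adding Lemmas~\ref{lem:samp} and~\ref{lem:obs} gives the guarantee for an individual agent.

\begin{theorem}\label{thm:upper}
Let $0<c\le1$, $0<\eps\le1/10$ and $x\in[0,1]^K$. Under Definition~\ref{def:protocol}, for every $\mu$, every honest set $H$, every adversary, every $k\in H$ and every $T\ge1$,
\begin{align*}
\E R^k(T)\le{}&\big((1+C\eps)y_k+Cc\eps^{-2}\big)L\log T\\
&+AL\log(2/\Delta_{\min}),
\end{align*}
with $y_k$ as in (\ref{eq:y}). In particular, the policy of each agent is safe.
\end{theorem}

We can now state the main result. Let $R(T)=\sum_kR^k(T)$ be the group regret when all agents are honest.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:problem}, let $\mathcal G$ be any graph and let $0<c\le1$.
\begin{enumerate}
\item[(a)] If all agents use safe policies, then for every $\mu$,
\[
\liminf_{T\to\infty}\frac{\E R(T)}{L\log T}\ge\gamma+\frac c2(K-\gamma)\ge\frac{\gamma+cK}2 .
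\]
\item[(b)] For every $\eps\in(0,1/10]$ there are safe policies such that for every $\mu$,
\[
\limsup_{T\to\infty}\frac{\E R(T)}{L\log T}\le(1+C\eps)\gamma+\frac{CcK}{\eps^2}.
\]
\item[(c)] If all agents use openly safe policies, then for every $\mu$, with $\beta_i=\min\{1,c/\Delta_i\}$,
\[
\liminf_{T\to\infty}\frac{\E R(T)}{\log T}\ge\sum_{i\ne i^*}\frac2{\Delta_i}\big(\gamma+\beta_i(K-\gamma)\big).
\]
\end{enumerate}
\end{theorem}

\begin{pf}{Proof}
For (b), let $x$ attain the minimum in (\ref{eq:gamma}). Then $y_k=x_k$ for all $k$, and we sum Theorem~\ref{thm:upper} over the agents.

We prove (a) and (c) together, taking $\beta_i=c/2$ for (a). Let $\bar z_i^k=\min\{1,z_i^k(T)\}$. By (\ref{eq:lb2}) for (a), and by (\ref{eq:lb3}) for (c),
\[
\frac{\E R^k(T)}{\log T}\ge\sum_{i\ne i^*}\frac2{\Delta_i}\big(\bar z_i^k+\beta_i(1-\bar z_i^k)\big)-o(1).
\]
By (\ref{eq:lb1}), $\sum_{j\in\Nb_k^+}\bar z_i^j\ge1-o(1)$ for every $k$. After scaling by $1+o(1)$ and capping at one, the vector $(\bar z_i^j)_j$ is feasible in (\ref{eq:gamma}). Hence $\sum_k\bar z_i^k\ge\gamma-o(1)$. Summing the display over $k$ and using $\beta_i\le1$ completes the proof.
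\end{pf}

With $\eps=1/10$, parts (a) and (b) show that the optimal group regret is $\Theta(\gamma+cK)L\log T$. If $cK\le\gamma$, the choice $\eps=(cK/\gamma)^{1/3}/10$ places the optimal factor between $\gamma$ and $\gamma\big(1+C(cK/\gamma)^{1/3}\big)$. It therefore tends to $\gamma$ as $c\to0$, at a rate that does not depend on $\mu$.

\begin{remark}\label{rem:ext}
The proof of the first inequality in (a) applies to every $c>0$ with $\min\{1,c/2\}$ in place of $c/2$. So isolated learning is asymptotically optimal for $c\ge2$, and within a factor two of optimal for $c\ge1$. The proof also applies to a set $H$ of honest agents when the others always choose $i^*$. It then bounds $\sum_{k\in H}\E R^k(T)$, with $K$ and $\gamma$ replaced by the size and the fractional domination number of the subgraph induced by $H$.
\end{remark}

\begin{remark}\label{rem:pool}
The analysis of the rule in \cite{ml} needs only that each observed reward is a fresh sample of the chosen option. This remains true when neighbors notice the observations, so that rule is openly safe and Theorem~\ref{thm:main}(c) applies to it. The same holds for any other choice of when and whom to observe whose guarantee rests only on this property. If all gaps are at most $c$, these policies have group regret at least $(1-o(1))KL\log T$, which is the regret of $K$ isolated agents.
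\end{remark}

\section{Examples}\label{sec:ex}
\emph{The star.} This is the graph simulated in \cite{ml}. It has $\gamma=1$, attained by placing weight one on the center. With $\eps=1/10$ and an honest center, each honest peripheral agent has asymptotic regret $O(c)L\log T$. With a malicious center it still has regret $O(L\log T)$. Now let all gaps be at most $c$, with $c\le1/K$. When all agents are honest, our protocol has asymptotic group regret $O(L\log T)$, the order of a single agent. Every openly safe protocol has group regret at least $(1-o(1))KL\log T$.

\emph{A complete graph with a malicious majority.} Suppose that at least $K_0$ agents are honest and their identities are unknown. Set $x_j=1/K_0$ for all $j$. Then $y_k=1/K_0$, and each honest agent has asymptotic regret $O(1/K_0+c)L\log T$. This factor does not depend on the number of malicious agents. By Remark~\ref{rem:ext}, no safe protocol guarantees a better order for the average regret of $K_0$ honest agents. If fewer than $K_0$ agents turn out to be honest, Theorem~\ref{thm:upper} still applies, with $y_k=1-(|H|-1)/K_0$.

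\section{Conclusions}\label{sec:concl}
We studied a Gaussian MAMAB problem in which agents pay to observe neighbors whom they do not trust. For unnoticed observations and $0<c\le1$, we proved that the optimal asymptotic group regret of safe policies is $\Theta(\gamma+cK)L\log T$. The first term is the exploration that must take place in every neighborhood. The second is the cost of checking it, which is of order $\Delta^{-1}\log T$ observations per option. If observations are noticed, an agent that leaves the exploration to others needs order $\Delta^{-2}\log T$ of them.

We have not determined the exact constant at a fixed cost $c\in(0,1]$, and the constants in our protocol are large and not optimized. The gain requires honest neighbors to write certificates, although safety does not. Whether self-interested agents can be induced to write them is open.

\section*{Appendix}

\begin{pf}{Proof of Theorem~\ref{thm:test}(a), (b) and (d)}
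In both kinds of test $n\le(2s+1)/\lambda^2$. A direct test has $1/\lambda<\sqrt B$, so $n\le3s\sqrt B/\lambda$, which gives (b). Under the hypothesis of (d) it fails with probability at most $e^{-n\eps^2\lambda^2/2}\le e^{-\eps^2s}$. From now on the test is not direct, so that $1/2<\ell\lambda^2\le1$.

(a) We have $2D_r+1\le4B2^r$, so $b_r\le\log_2B+r+3$. The number of bits written for one block is
\[
\sum_{r=0}^h2^{h-r}b_r\le\frac\ell B(2\log_2B+8)\le\frac{30\ell}{\sqrt B}\le\eps\ell .
\]

(b) A node of height $r$ is marked with probability at most $2\lambda D_r\le4\lambda B2^{3r/4}$, and $D_0=B$. The expected number of observations for one block is therefore at most
\begin{align*}
&b_h+2^h\cdot2\lambda B\cdot B+\sum_{r=0}^h2^{h-r}\cdot4\lambda B2^{3r/4}\cdot3b_r\\
&\qquad\le b_h+2\lambda\ell B+12\lambda\ell\sum_{r\ge0}2^{-r/4}b_r .
\end{align*}
Since $b_h\le\log_2\ell+3\le C\sqrt\ell\le C\lambda\ell$, this is at most $CB\lambda\ell$. The total over all blocks is at most $CB\lambda n\le Cs/(\eps^2\lambda)$.

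(d) No node is inconsistent, so the test fails only if the root labels sum to less than $n\lambda$. By monotonicity of the labels we may assume that $\theta-\mu_i=\delta$, where $\delta=(1+\eps)\lambda$. Consider one block. Let $V$ be its root label and let $S=\sum_t(\theta-X_{j,i}^t)$ over the block. Write $\E_\delta$ for expectation under the actual law, and $\E_0$ for expectation when $\theta=\mu_i$.

We first bound $V-S$ under $\E_0$. It is the sum of the rounding errors at the leaves and the clipping errors at all nodes. Errors of one kind and one height are independent and symmetric. In particular $\E_0(V-S)=0$. Each rounding error has absolute value at most one, so their sum has $L^2$ norm at most $\sqrt{\ell/B}$.

Let $U$ be the value of a node of height $r$ before clipping. Then
\[
\E_0U^2\le B2^r,\qquad\E_0U^4\le3(B2^r)^2 .
\]
These bounds hold at a leaf by comparison with a Gaussian. They are preserved by clipping, and they pass from two independent symmetric children to their sum.

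The clipping error has absolute value $(|U|-D_r)_+\le U^2/(4D_r)$, so its $L^2$ norm is at most $\frac{\sqrt3}42^{r/4}$. The sum of the $2^{h-r}$ such errors at height $r$ has $L^2$ norm at most $\frac{\sqrt3}42^{-r/4}\sqrt{\ell/B}$. By the triangle inequality,
\[
\big(\E_0(V-S)^2\big)^{1/2}\le\Big(1+\frac{\sqrt3/4}{1-2^{-1/4}}\Big)\sqrt{\frac\ell B}\le4\sqrt{\frac\ell B}.
\]

We now change measure. Let $\Lambda=e^{\delta S-\ell\delta^2/2}$ be the likelihood ratio of the block. Since $\ell\delta^2\le1.21$, we have $\E_0(\Lambda-1)^2=e^{\ell\delta^2}-1\le2\ell\delta^2$. By the Cauchy--Schwarz inequality,
\[
|\E_\delta(V-S)|=\big|\E_0[(V-S)(\Lambda-1)]\big|\le\frac{6\ell\delta}{\sqrt B}\le\frac{\eps\ell\delta}5 .
\]
As $\E_\delta S=\ell\delta$, it follows that $\E_\delta V\ge(1+\eps/2)\lambda\ell$. By Cauchy--Schwarz again and (\ref{eq:mgf}),
\[
\E_\delta e^{|V|/\sqrt\ell}\le\big(\E_0e^{2|V|/\sqrt\ell}\;\E_0\Lambda^2\big)^{1/2}\le(2e^2e^{1.21})^{1/2}\le8 .
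\]

There are $n/\ell\ge2s$ independent blocks. The test fails only if their average of $V/\sqrt\ell$ falls below its mean by at least $\eps\lambda\sqrt\ell/2\ge\eps/3$. Bernstein's inequality \cite[Thm.~2.8.1]{vershynin} says that an average of $d$ independent variables with a bounded exponential moment as above deviates from its mean by $\eta\le1$ with probability at most $2e^{-d\eta^2/C}$. This gives (d).
\end{pf}

\begin{pf}{Proof of Lemma~\ref{lem:pilot}}
By the Gaussian tail bound, a union bound and (\ref{eq:nu}), a pilot fails to be good with probability at most $2N\tau e^{-3s}+2e^{-Ms}\le Ae^{-2s}$. Suppose that it is good, and write $\rho=\sqrt{6s/q}$ in sweep $q$.

(a) The empirical gap of $i^*$ is at most $2\rho<2\rho/\eps$, so $i^*$ is never removed. Hence the empirical gap of any survivor $i$ is within $2\rho$ of $\Delta_i$. A suboptimal option is therefore removed by the first sweep with $\rho\le\eps\Delta_i/4$. It is chosen at most $96s/(\eps\Delta_i)^2+1$ times, which gives (a).

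(b) We have just shown that $a=i^*$. When $i$ is removed, $|g_i-\Delta_i|\le2\rho\le\eps g_i$. From $|\nu-\mu_{i^*}|\le w$ we get
\[
\mu_{i^*}-5w\le\theta\le\mu_{i^*}-2w .
\]
A ready agent has $5w\le\eps g_i$. Hence
\begin{gather*}
\theta-\mu_i\ge\Delta_i-5w\ge(1-2\eps)g_i\ge(1+\eps)\lambda_i,\\
\lambda_i\ge(1-3\eps)g_i-w\ge(1-4\eps)g_i\ge(1-5\eps)\Delta_i .
\end{gather*}

(c) Choose $s_*=A\log(2/\Delta_{\min})$ so that every $s\ge s_*$ satisfies
\[
N\Big(\frac{96s}{\eps^2\Delta_{\min}^2}+1\Big)\le e^s,\qquad5e^{-s/3}\le\frac{\eps\Delta_{\min}}2 .
\]
Elimination then finishes within $\tau$ steps. The bounds on $g_i$ and $\theta$ derived in (b) before readiness was used still apply. They give $\eps g_i\ge\eps\Delta_{\min}/2\ge5w$, $|\theta|\le1$, and $\lambda_i\le(1-3\eps)g_i\le\Delta_i<1$. So the agent is ready.
\end{pf}

\end{document}
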